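# Flavors of Equilibrium: Implicit Bias of Discrete Steepest Descent in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steepest flow of a norm drives a homogeneous network to KKT points of the margin problem for that norm. We study the steepest descent *iterates* and find that they obey a different law. We show that: (a) without momentum, their limit directions satisfy an equilibrium condition, which for sign, coordinate and spectral descent can encode an arbitrary two-player game; (b) in dimension at least three, for any fixed momentum and arbitrarily small steps, they maximize the margin of all one-filter max-pooling networks if and only if the norm is Euclidean; and (c) sign descent departs from the flow in ordinary two-layer ReLU networks, including on Gaussian data. The KKT property returns, for every norm, if past gradients are never forgotten.

## 1 Introduction

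When many networks fit the training data, the optimizer decides which one we get. For homogeneous classifiers, this decision is usually described by a margin: gradient flow approaches Karush–Kuhn–Tucker (KKT) points of the Euclidean margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Tsilivis et al. (2024) extended this to the steepest flow of an arbitrary norm, in a class of models that includes ReLU networks. Their theorem underlies the view that sign-based methods favor weights of small $\ell_\infty$ norm and spectral methods favor weights of small spectral norm.

That theorem concerns a flow, however, and at a kink of the loss the flow need not be the small-step limit of the algorithm. The flow *first averages* the gradients from the two sides of the kink and then takes the steepest direction. The algorithm hops between the sides, takes the steepest direction on each, and *averages afterwards*. A smaller step makes the hopping faster but does not exchange the two operations. The same happens between training examples once a single step changes the outputs by much more than one.

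In this work, we show that the order of these two operations determines the implicit bias.

**Our contributions.** We first derive the condition that replaces KKT for the iterates, in any homogeneous network and any norm (Theorem 3.2). In a max-pooling network the algorithm is exactly *fictitious play*, and the condition is *Nash equilibrium*. For sign, coordinate and spectral descent, the resulting games encode all two-player games, although the margin problem is convex. A version of this holds for Signum and Muon (Theorem 3.3).

We then identify the norms for which margin maximization survives: they are exactly those induced by an inner product. For every other norm in dimension at least three, and every momentum $\beta<1$, there is a network on which the loss tends to infinity from *every* initialization (Theorem 3.4). With unbounded memory, limit directions with positive margin are again KKT for every norm (Theorem 3.5).

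Finally, Section 4 treats sign descent on fully connected two-layer ReLU networks, a setting in which Tsilivis et al. (2024) ran experiments. With any constant step size, these networks play the same games. They can attain an arbitrarily small fraction of the optimal margin, or cycle forever. On Gaussian clusters, for all widths, initializations and step sizes, sign descent cannot converge to a KKT point with multipliers on both classes.

### 1.1 Related Work

Steepest descent maximizes the margin of linear models (Gunasekar et al., 2018a; Fan et al., 2025). Schechtman and Schreuder (2025) treat Euclidean subgradient iterates in nonsmooth homogeneous networks. Gronich and Vardi (2026a) obtain KKT limits for continuous-time Signum, Muon and Adam in smooth networks, assuming directional convergence. Their extension to ReLU networks needs the subgradients to converge. Gronich and Vardi (2026b) show that continuous-time Adam can lose its $\ell_\infty$ bias under slowly decaying schedules, because its preconditioner freezes.

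Mini-batching can also change the bias (Baek et al., 2025; Li et al., 2026). In particular, Baek et al. find a Euclidean bias for per-sample Adam on scaled Rademacher data. Wu et al. (2026) study when the bias of Muon changes from spectral to Frobenius. All our algorithms use full batches and exact steepest directions.

The closest negative results come from convex optimization. Karimireddy et al. (2019) showed that sign descent can stall at a kink. Parshakova et al. (2026) extended this to Signum and Muon, from particular initializations for every $\beta$ and from almost every initialization for $\beta<1/2$. Theorem 3.4 covers every non-Euclidean norm, every $\beta<1$ and every initialization, and it gives divergence of the loss.

We borrow several ideas. Fictitious play is due to Brown (1951), its convergence in zero-sum games to Robinson (1951), and its cycles to Shapley (1964). The averaging in Theorem 3.2 follows Gunasekar et al. (2018b). Lemma A.2 rests on a theorem of Kakutani (1939) and is in the spirit of Klee (1960). Rare large gradients, as in Lemma A.1, were used against Adam by Reddi et al. (2018). Xiao et al. (2023) use momentum tending to one to make sign methods converge on nonsmooth functions.

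## 2 Background

**Learning Setup.** Given data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[m]$, and a network $f(\cdot\,;\theta)$ with $\theta\in\mathbb R^p$, let
$$q_i(\theta)=y_if(x_i;\theta),\qquad q=\min_iq_i,\qquad \mathcal L=\sum_ie^{-q_i}.$$
Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. The margin is $\gamma(\theta)=q(\theta/\|\theta\|)$, and $\gamma^*$ is its maximum.

**Algorithms.** The set of steepest directions for a vector $g$ is
$$J(g)=\operatorname*{argmax}_{\|v\|\le1}\langle g,v\rangle=\partial\|\cdot\|_\star(g).$$
Call $(h_1,\dots,h_m)$ a *pure Jacobian* at $\theta$ if it is a limit of $(\nabla q_1,\dots,\nabla q_m)$ along points of differentiability tending to $\theta$. In a ReLU network, this means that each unit is treated as either on or off. Steepest descent with momentum $\beta\in[0,1)$ is
$$g_t=\sum_ie^{-q_i(\theta_t)}h_{i,t},\qquad \mu_t=\beta\mu_{t-1}+g_t,\qquad \theta_{t+1}=\theta_t+\eta_tv_t,\quad v_t\in J(\mu_t).\tag{1}$$
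Here $\mu_{-1}=0$, and $(h_{i,t})_i$ is any pure Jacobian at $\theta_t$.

For $\beta=0$, the $\ell_\infty$, $\ell_1$ and spectral norms give sign, coordinate and spectral descent. For $\beta>0$, the first and last give Signum and Muon with exact polar factors. In sign methods we set $\operatorname{sign}(0)=0$.

**Assumptions & Technical Points.** Let $\tau_t=\sum_{s<t}\eta_s$. We assume throughout:

- **(A1)** Each $q_i$ is locally Lipschitz.
- **(A2)** Each $q_i$ is positively homogeneous of degree $L\ge1$.
- **(A3)** $\eta_t>0$ and $\tau_t\to\infty$. If $\beta>0$, then $\eta_t$ is also nonincreasing and tends to $0$.

For $\beta=0$ the steps may depend on the trajectory, so unnormalized updates are included. We call $\bar\theta$ a *limit direction* if $\|\theta_t\|\to\infty$ and $\theta_t/\|\theta_t\|\to\bar\theta$.

Consider sums $\sum_i\lambda_ih_i$, where the *multipliers* $\lambda$ form a probability vector supported on $\{i:q_i(\theta)=q(\theta)\}$. Let $G^\circ(\theta)$ be the set of these sums over pure Jacobians. Let $G(\theta)\supseteq G^\circ(\theta)$ be the set of these sums over Clarke subgradients $h_i\in\partial q_i(\theta)$. Both sets are compact, and $G(\theta)$ is convex. Euler's identity gives $\langle g,\theta\rangle=Lq(\theta)$ for all $g\in G(\theta)$.

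A unit vector $\bar\theta$ with positive margin is a *KKT direction* if
$$\bar\theta\in J(g)\quad\text{for some }g\in G(\bar\theta).\tag{2}$$
After rescaling, these are the KKT conditions for minimizing $\frac12\|\theta\|^2$ subject to $q_i(\theta)\ge1$ for all $i$. Tsilivis et al. (2024) prove (2) for every limit point of the normalized steepest flow, provided the network admits a chain rule and the loss drops below one.

Our simplest test case is a *pooling network*: one convolutional filter $w$ followed by max-pooling, which fixed ReLU layers can compute. On a single example with label $-1$ and patches $-a_1,\dots,-a_n$,
$$q(w)=\min_k\langle a_k,w\rangle.$$
We refer to the $a_k$ as the patches, and assume none is a convex combination of the others. Then $G^\circ(w)$ is the set of minimizing patches. The margin problem is convex, so the flow attains the globally optimal margin from every $w_0$ with $q(w_0)>0$.

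## 3 Theory

### 3.1 Limit Directions Are Equilibria

**Definition 3.1.** A unit vector $\bar\theta$ is an *equilibrium direction* if, for some $c\ge0$,
$$c\,\bar\theta\in\operatorname{conv}\bigcup_{g\in G^\circ(\bar\theta)}J(g).$$

In (2), the averaging takes place before $J$ is applied. Here, different activation patterns are averaged only afterwards.

**Theorem 3.2.** *For $\beta=0$, every limit direction of (1) is an equilibrium direction.*

*Proof.* If $q_i(\bar\theta)>q(\bar\theta)$, then $e^{-q_i(\theta_t)}/\mathcal L(\theta_t)\to0$. Pure Jacobians are locally bounded, have a closed graph, and are homogeneous of degree $L-1$. Therefore
$$\operatorname{dist}\Big(\frac{g_t}{\mathcal L(\theta_t)\|\theta_t\|^{L-1}},\,G^\circ(\bar\theta)\Big)\to0.\tag{3}$$
Since $J$ has a closed graph, $v_t$ approaches the compact set $V=\bigcup_{g\in G^\circ(\bar\theta)}J(g)$. Hence $\theta_t/\tau_t$ approaches $\operatorname{conv}V$. Now pass to a subsequence along which $\|\theta_t\|/\tau_t$ converges. ∎

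**Remark.** If $\|v\|^2=v^\top Qv$, then $J(g)$ is a positive multiple of $Q^{-1}g$. At an equilibrium with positive margin, $cQ\bar\theta$ is then a positive multiple of an element of $G(\bar\theta)$. Euler's identity gives $c>0$, so (2) holds.

To see the game behind the definition, take a pooling network in which every $J(a_k)$ is a single vector. For $\beta=0$ the algorithm reads
$$i_t\in\operatorname*{argmin}_i\langle a_i,w_t\rangle,\qquad w_{t+1}=w_t+\eta_tJ(a_{i_t}).\tag{4}$$
Define $M_{ik}=\langle a_i,J(a_k)\rangle$, and let $\pi_t$ be the step-weighted empirical distribution of $i_0,\dots,i_{t-1}$. Then
$$\langle a_i,w_t\rangle=\langle a_i,w_0\rangle+\tau_t(M\pi_t)_i .$$
Thus $i_t$ is a best response to past play, with the initialization acting as a prior. This is fictitious play in the symmetric game with cost matrix $M$.

A distribution $\pi$ is a symmetric Nash equilibrium if it is supported on the minimizers of $M\pi$. The equilibrium directions with $c>0$ are exactly the normalizations of the nonzero vectors $\sum_k\pi_kJ(a_k)$, where $\pi$ is such an equilibrium.

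### 3.2 Arbitrary Games Arise

Let $D$ be any $n\times n$ integer matrix, $n\ge2$, with zero diagonal and positive off-diagonal entries. We view it as the *payoff* matrix of a symmetric game. Define $a_1,\dots,a_n\in\mathbb Z^{\{0,\dots,n\}}$ by
$$a_{ik}=2D_{ik}-1\quad(k\in[n]),\qquad a_{i0}=C-\sum_{k\in[n]}a_{ik},\tag{5}$$
where $C$ is an integer larger than $2\max_i\sum_{k\in[n]}|a_{ik}|$.

**Theorem 3.3 (Universality).**

*(a) For each of sign, coordinate and spectral descent, there is a pooling network on which the algorithm is fictitious play in $D$, for all step sizes. For sign descent, the patches are (5). Its equilibrium directions are exactly the vectors $(1,\mathbf 1-2\pi)$, with $\pi$ a symmetric Nash equilibrium of $D$.*

*(b) For every $\beta\in(0,1)$ and $\varepsilon>0$, there is a pooling network on which every limit direction $\bar w$ of Signum has positive margin and encodes an equilibrium: the vector $(\bar w_0-\bar w_k)_{k\in[n]}$, scaled to sum to one, lies within $\varepsilon$ of a symmetric Nash equilibrium of $D$. The same holds for the diagonal entries under Muon.*

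*Proof of (a).* For the patches (5), $\operatorname{sign}(a_k)=(1,\mathbf 1-2e_k)$. Hence
$$M_{ik}=C-2a_{ik}=C+2-4D_{ik},$$
so minimizing the cost $M$ is the same as maximizing the payoff $D$. Every average of these sign vectors has norm one, which gives the equilibrium directions.

For spectral descent, place the same patches on the diagonals of matrices. The polar factor of a diagonal matrix is its entrywise sign, as Parshakova et al. (2026) also use. For coordinate descent, take the rows of $C\mathbf 1\mathbf 1^\top-D$ as patches, so that $J(a_k)=e_k$. ∎

Part (b) is proved in Appendix A.2.

**Remark.** These games encode all two-player games, through a classical symmetrization. Given payoff matrices $A,B$ with rational entries in $[1,2]$ and a common denominator $N>4$, let
$$D=N\begin{pmatrix}0&A\\B^\top&0\end{pmatrix}+\mathbf 1\mathbf 1^\top-I.$$
In a symmetric equilibrium of $D$, every strategy in use is within $1/N$ of optimal for the block matrix. Each block has mass at least $1/4$, since otherwise the lighter block would earn more than $3/4$ and the heavier one less than $1/2$. The normalized blocks therefore form a $4/N$-approximate equilibrium of $(A,B)$.

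Finding such equilibria to inverse-polynomial accuracy is PPAD-hard (Chen et al., 2009). So it is PPAD-hard to find an equilibrium direction of sign descent, on networks whose margin problem is a linear program.

### 3.3 Only Euclidean Norms Maximize the Margin

The norms above are far from Euclidean, and one might hope that a smooth or nearly Euclidean norm behaves better. None does.

**Theorem 3.4 (Dichotomy).** *Let $p\ge3$ and $\beta\in[0,1)$.*

*(a) If $\|\cdot\|$ is induced by an inner product, then on every pooling network with $\gamma^*>0$, every run of (1) with bounded steps converges in direction to the margin maximizer.*

*(b) Otherwise, there is a pooling network with three patches and $\gamma^*>0$ on which every run of (1) satisfies*
$$\limsup_{t\to\infty}\,q(w_t)/\tau_t<0.$$
*In particular, the loss tends to infinity, even from an initialization with maximum margin.*

The network in (b) depends only on the norm and on $\beta$. It defeats every schedule allowed by (A3), however small its steps, and every rule for breaking ties.

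The proof, in Appendix A.3, has two parts. First, every non-Euclidean norm admits three gradients that sum to zero while their steepest directions are linearly independent. Tilting these gradients slightly produces a network in which all three directions lead uphill. Second, placing the gradients at well-separated scales prevents momentum from averaging them.

### 3.4 Unbounded Memory Restores the KKT Conditions

Forgetting is essential to these failures. If gradients are accumulated instead, then on a pooling network the algorithm becomes two-player fictitious play in the *zero-sum* game that defines the margin. The benefit extends to all homogeneous networks.

**Theorem 3.5.** *Let the norm be arbitrary and the step size be any constant $\eta>0$. In (1), replace the buffer by $\mu_t=\sum_{s\le t}g_s/\mathcal L(\theta_s)$. Then every limit direction with positive margin is a KKT direction.*

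The proof is in Appendix A.4.

## 4 Two-Layer ReLU Networks

We now consider full-batch sign descent, with $\beta=0$, on both layers of
$$f(x;\theta)=\sum_{j=1}^Wu_j\,\sigma(\langle w_j,x\rangle),\qquad\sigma(z)=\max(z,0).$$
Margins are normalized by $\|\theta\|_\infty$.

### 4.1 Constant Steps Lead to Fictitious Play

Let $a_1,\dots,a_n\in\mathbb Z^d$ be distinct vectors with no zero entries. Assume there is a set $I$ of coordinates on which all the $a_i$ are positive and
$$\sum_{l\in I}a_{il}>\sum_{l\notin I}|a_{il}|\quad\text{for all }i.\tag{6}$$
We train on the $2n$ linearly separable examples $(a_i,+1)$ and $(-a_i,-1)$. Let $\mathcal A$ be the open cone of parameters for which the $u_j$ take both signs and $u_j\langle w_j,a_i\rangle>0$ for all $i,j$. Networks in $\mathcal A$ classify the data correctly. Let $w^+$ be the mean of the $w_j$ with $u_j>0$, and let $w^-$ be the mean of the $-w_j$ with $u_j<0$.

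**Theorem 4.1.** *Fix any width $W\ge2$ and any constant step size $\eta>0$. From every $\theta_0\in\mathcal A$, the iterates stay in $\mathcal A$, each $|u_j|$ grows by $\eta$ per step, and neurons of equal sign receive equal updates. For almost every $\theta_0\in\mathcal A$, after finitely many steps both $w^+$ and $w^-$ follow the recursion (4) exactly.*

*Proof.* By symmetry, it suffices to consider $P=\{j:u_j>0\}$. In $\mathcal A$, exactly these neurons are active on the positive examples, and they are inactive on the negative ones. The output on $a_i$ is $q_i=\sum_{j\in P}u_j\langle w_j,a_i\rangle$. For $j\in P$, the update is therefore
$$u_j\leftarrow u_j+\eta,\qquad w_j\leftarrow w_j+\eta\,v,\qquad v=\operatorname{sign}\Big(\sum_{i\le n}e^{-q_i}a_i\Big).$$
By (6), $\langle a_i,v\rangle>0$ for all $i$, so $\mathcal A$ is invariant.

Let $u^+$ be the mean of the $u_j$, $j\in P$. Deviations from the means never change, so $q_i=|P|\,u^+\langle w^+,a_i\rangle+c_i$ with constants $c_i$.

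For almost every $\theta_0$, none of the numbers $\langle w_0^+,a_i-a_k\rangle$ with $i\ne k$ lies in $\eta\mathbb Z$. These numbers change by multiples of $\eta$, so they stay bounded away from zero. Since $u^+\to\infty$, the weight $e^{-q_i}$ of the minimizer $i_t$ of $\langle w^+_t,a_i\rangle$ exceeds every other weight by a factor tending to infinity. As $a_{i_t}$ has no zero entry, eventually $v=\operatorname{sign}(a_{i_t})$. ∎

The patches (5) satisfy (6) with $I=\{0\}$. So ordinary two-layer networks play every game of Theorem 3.3. We record three consequences, proved in Appendix A.5.

**Corollary 4.2.** *For every width $W\ge2$ and every constant step size:*

1. ***Euclidean bias.*** *If all $a_i\in\{\pm1\}^d$, then from almost every $\theta_0\in\mathcal A$ each vector $\operatorname{sign}(u_j)w_j$ converges in direction to the Euclidean max-margin separator.*
2. ***Unbounded suboptimality.*** *For every $n\ge2$, there is a dataset of $2n$ points on which, from almost every $\theta_0\in\mathcal A$, the iterates converge to a non-KKT direction with margin in $(0,\,2\gamma^*/n]$.*
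3. ***Cycling.*** *There is a dataset of ten points in $\mathbb Z^6$ on which, from a nonempty open set of initializations, the direction does not converge.*

### 4.2 Gaussian Clusters

The next result needs no designed dataset, initialization or schedule. Fix $0<\nu<\rho<1$ and take $m/2$ examples of each label. Let $K_{ii}=1$. For $i\ne k$, let $K_{ik}=\rho$ if $y_i=y_k$ and $K_{ik}=\nu$ otherwise. Draw the columns of the data matrix $X\in\mathbb R^{m\times d}$ independently from $\mathcal N(0,K)$. Equivalently, the classes are spherical Gaussian clusters around two positively correlated Gaussian centers.

A neuron is *live* at $\bar\theta$ if $\bar u_j\neq0$ and $\langle\bar w_j,x_i\rangle>0$ for some $i$. Let $W_+$ and $W_-$ count the live neurons with $\bar u_j>0$ and $\bar u_j<0$.

**Theorem 4.3.** *There is $c=c(\rho,\nu)>0$ such that, for $2\le m\le d^c$, the following holds with probability tending to one as $d\to\infty$, simultaneously for all widths, initializations and step sizes. If $\bar\theta$ is a limit direction of sign descent with positive margin, then:*

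*(a) For one of the two signs, every live neuron of that sign has more than $cd/m^2$ weights of absolute value below one.*

*(b) $\bar\theta$ is not a KKT direction with positive multipliers on both classes.*

*(c) If $W_+$ and $W_-$ differ by a factor of at most $1+\nu/2$, then $\bar\theta$ is not a KKT direction at all.*

At a KKT point, almost all weights of a neuron with nonzero gradient equal $\pm1$. An average of signs equals $\pm1$ only if almost all of those signs agree. We show that hopping between activation patterns prevents such agreement. The proof is in Appendix A.6.

## 5 Conclusion

For non-Euclidean norms, steepest flow and steepest descent have different implicit biases in ReLU networks, and reducing the step size does not remove the difference. The flow optimizes a margin, while the limits of the iterates solve an equilibrium problem.

Our results for general norms and fixed momentum use pooling networks. Those for fully connected networks concern sign descent. Theorems 3.2, 3.3(b), 3.5 and 4.3 constrain limit directions without asserting that they exist. Several questions remain: (a) On a fixed network, does the distance from the KKT conditions vanish as $\beta\to1$, and at what rate? (b) Is there an analogue of Theorem 4.3 for spectral descent or Adam? (c) Can the equilibrium equations replace the KKT equations in the study of generalization and data reconstruction?

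## A Proof Details

### A.1 Separated Scales Neutralize Momentum

Consider a pooling network with patches $R_kb_k$, $k=0,\dots,n$, where $1=R_0<\dots<R_n$. Let $i_t$ be the patch selected at time $t$. Then $\mu_t/\mathcal L(w_t)=\sum_kc_k(t)b_k$, where
$$c_k(t)=\beta_tc_k(t-1)+R_k\mathbf 1\{i_t=k\},\qquad\beta_t=\beta\,\frac{\mathcal L(w_{t-1})}{\mathcal L(w_t)}.$$
Since $q$ is Lipschitz, (A3) gives $\beta_t\to\beta$. For $\delta\in(0,1)$, call $t$ *clean with leader $k$* if $c_l(t)\le\delta c_k(t)$ for all $l\ne k$.

**Lemma A.1.** *Given $n,\beta,\delta$, there are scales with $R_1\ge1/\delta$ such that, in every run, the steps at unclean times $s<t$ have total length at most $\delta\tau_t+O(1)$. A patch that is selected finitely often is a leader finitely often.*

*Proof.* For $\beta=0$, every time is clean with leader $i_t$. Let $\beta>0$ and $A=2/(1-\sqrt\beta)$. After an initial segment, $\beta_t\in[\beta^2,\sqrt\beta]$ and $c_k(t)\le AR_k$. At all times, $\max_kc_k(t)\ge1$. The coefficient of a patch selected finitely often tends to zero, which proves the second claim.

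Suppose a late time $t$ is unclean, and let $k$ be the largest index with $c_k(t)>\delta$. If $k=0$, or if $c_k(t)\ge AR_{k-1}/\delta$, then $t$ would be clean with leader $k$. Hence $k\ge1$, and $c_k(t)$ lies in the window $(\delta,\,AR_{k-1}/\delta)$.

Between selections of $k$, the coefficient $c_k$ is multiplied at each step by a factor in $[\beta^2,\sqrt\beta]$. So it spends at most $S_k$ such steps in its window, where $S_k$ depends on $R_{k-1}$ but not on $R_k$. After each selection, $c_k\ge R_k$. It then spends at least $N_k$ steps above the window before entering it, where $N_k\to\infty$ as $R_k\to\infty$.

Choose $R_1,\dots,R_n$ in turn so that $S_k/N_k\le\delta/n$. At most $\delta t+O(1)$ of the first $t$ times are then unclean. Since $\eta_t$ is nonincreasing, summation by parts gives the claim. ∎

### A.2 Proof of Theorem 3.3(b)

Add one coordinate to (5), setting $b_k=(1,a_k)$ for $k\in[n]$ and $b_0=(n+2,-\mathbf 1)$. Use the patches $R_kb_k$ from Lemma A.1, with $\delta$ small. Constants in $O(\delta)$ depend only on $D$ and $C$.

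The new coordinate of every step direction is $+1$. So a limit direction satisfies $\bar w=\lim w_t/\tau_t$, and $h:=\langle b_0,\bar w\rangle\in[1,2n+3]$. At a clean time with leader $k$, the step direction is $\operatorname{sign}(b_k)$. Along a subsequence, the weighted frequency of these times converges to some $\lambda_k$. Then $\sum_{k\ge0}\lambda_k\ge1-\delta$ and
$$\bar w=\sum_{k\ge0}\lambda_k\operatorname{sign}(b_k)+O(\delta).$$
Write $\lambda=(\lambda_k)_{k\ge1}$ and $\Lambda=\sum_{k\ge1}\lambda_k$. For $i\in[n]$,
$$\langle b_i,\bar w\rangle=-(C-1)\lambda_0+(C+3)\Lambda-4(D\lambda)_i+O(\delta).\tag{7}$$
If $\lambda_k>0$, then patch $k$ is selected infinitely often, so $R_k\langle b_k,\bar w\rangle=\gamma(\bar w)\le h$.

Suppose $\lambda_0=0$. Since $C+3-4D_{ik}\ge2$, equation (7) gives $\langle b_i,\bar w\rangle\ge1$ for all $i\in[n]$. Some $\lambda_k$ is positive, so $h\ge R_1\ge1/\delta$. This is false for small $\delta$. Hence $\lambda_0>0$ and $\gamma(\bar w)=h>0$.

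It follows that (7) is positive for every $i$, and equals $h/R_i=O(\delta)$ whenever $\lambda_i>0$. As $C\ge5$, positivity forces $\Lambda\ge1/4$. Every strategy in the support of $\lambda/\Lambda$ is therefore within $O(\delta)$ of a best response to $\lambda/\Lambda$. By compactness, $\lambda/\Lambda$ lies within $\varepsilon/2$ of a Nash equilibrium once $\delta$ is small.

Finally, $\bar w_0-\bar w_k=2\lambda_k+O(\delta)$. Placing the patches on diagonals gives the statement for Muon. ∎

### A.3 Proof of Theorem 3.4

**Part (a).** We adapt the perceptron argument of Krauth and Mézard (1987). After a linear change of variables, the norm is $\ell_2$. Let $w^*$ be the unit margin maximizer.

We have $v_t=\bar a_t/\|\bar a_t\|$, where $\bar a_t$ is a convex combination of the patches $a_{i_s}$, $s\le t$. Its weights are $O(\beta^{(t-s)/2})$, and $\bar a_t=a_{i_t}$ if $\beta=0$. Moreover, $\langle a_{i_s},w_s\rangle\le\gamma^*\|w_s\|$ and $\|w_t-w_s\|=O(t-s)$. Hence
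$$\langle\bar a_t,w^*\rangle\ge\gamma^*,\qquad\langle\bar a_t,w_t\rangle\le\gamma^*\|w_t\|+O(1).$$
Put $\xi_t=\eta_t\gamma^*/\|\bar a_t\|$, which is comparable to $\eta_t$. The first inequality gives $\langle w_t,w^*\rangle\ge\sum_{s<t}\xi_s-O(1)\to\infty$. Expanding $\|w_{t+1}\|^2$, the second gives
$$\|w_{t+1}\|\le\|w_t\|+\xi_t+O(\eta_t/\|w_t\|).$$
So $\|w_t\|\le(1+o(1))\sum_{s<t}\xi_s$, and $w_t/\|w_t\|\to w^*$.

**Part (b).** We use Kakutani's theorem (1939): a real normed space of dimension at least three is an inner product space if every two-dimensional subspace is the range of a linear projection of norm one.

**Lemma A.2.** *If $p\ge3$ and the norm is not induced by an inner product, there are linearly independent $b_0,b_1,b_2$ such that $\langle b_0+b_1+b_2,v\rangle<0$ for all $v\in J(b_0)\cup J(b_1)\cup J(b_2)$.*

*Proof.* Call $g$ *regular* if $J(g)$ is a single vector. Almost every $g$ is regular. By Fubini's theorem, regular vectors are dense in almost every plane $E$ through the origin. Call such planes *good*.

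Suppose that in every good plane, the directions $J(g)$ of the regular $g\in E$ span a space $F$ of dimension at most two. For regular $g\in E$ and $h\in F^\perp$,
$$\|g+h\|_\star\ge\langle g+h,J(g)\rangle=\|g\|_\star .$$
By continuity, $\|g+h\|_\star\ge\|g\|_\star$ for all $g\in E$. Hence $E\cap F^\perp=\{0\}$, so $\mathbb R^p=E\oplus F^\perp$, and the projection onto $E$ along $F^\perp$ has norm one for $\|\cdot\|_\star$. Taking limits of such projections gives one for every plane. Kakutani's theorem then makes $\|\cdot\|_\star$, and hence $\|\cdot\|$, an inner product norm. This is a contradiction.

So some plane $E$ contains regular $g_0,g_1,g_2$ whose directions $J(g_k)$ are linearly independent. No two of the $g_k$ are parallel, because $J(sg)=\pm J(g)$ for $s\ne0$. After multiplying them by nonzero scalars, we may assume $g_0+g_1+g_2=0$.

The set of $z$ with $\langle z,J(g_k)\rangle<0$ for all $k$ is open and nonempty, so it contains some $z\notin E$. Put $b_k=g_k+\epsilon z$. These vectors are linearly independent and sum to $3\epsilon z$. Upper semicontinuity of $J$ gives the claim for small $\epsilon>0$. ∎

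Let $b=b_0+b_1+b_2$. By upper semicontinuity again, there are $\kappa,\delta>0$ such that $\langle b,v\rangle\le-\kappa$ whenever
$$v\in J\Big(b_k+\sum_{l\ne k}s_lb_l\Big),\qquad 0\le s_l\le\delta .$$
Shrink $\delta$ so that $\delta\|b\|_\star<(1-\delta)\kappa$, and take the patches $R_kb_k$ from Lemma A.1. They are linearly independent, so $\gamma^*>0$.

Every clean step has $\langle b,v_t\rangle\le-\kappa$, and every step has $\langle b,v_t\rangle\le\|b\|_\star$. Hence
$$\limsup_t\frac{\langle b,w_t\rangle}{\tau_t}\le-(1-\delta)\kappa+\delta\|b\|_\star<0 .$$
Finally, $\langle b,w\rangle\ge q(w)\sum_kR_k^{-1}$ for all $w$. ∎

### A.4 Proof of Theorem 3.5

Write $\hat g_t=g_t/\mathcal L(\theta_t)$, $r_t=\|\theta_t\|$, $S_t=\sum_{s\le t}r_s^{L-1}$ and $\Gamma=L\gamma(\bar\theta)>0$. Relation (3) does not depend on the update rule. By convexity, both $\hat g_t/r_t^{L-1}$ and $\mu_t/S_t$ therefore approach $G(\bar\theta)$, on which $\langle\cdot,\bar\theta\rangle=\Gamma$.

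Suppose (2) fails. By compactness, there is $\kappa>1$ with $\|g\|_\star\ge\kappa\Gamma$ for all $g\in G(\bar\theta)$. Let $U_t=\eta\sum_{s\le t}S_s$ and $V_t=\sum_{s\le t}r_s^L$. Telescoping gives
$$\langle\mu_t,\theta_{t+1}\rangle=\sum_{s\le t}\big(\eta\|\mu_s\|_\star+\langle\hat g_s,\theta_s\rangle\big)\ge(\Gamma-o(1))(\kappa U_t+V_t).$$
The left side equals $(\Gamma+o(1))S_tr_{t+1}$. Telescoping again,
$$S_tr_{t+1}=\sum_{s\le t}\big(S_s(r_{s+1}-r_s)+r_s^L\big)\le U_t+V_t .$$
By convexity, $r_s^L-r_{s-1}^L\le L\eta\,r_s^{L-1}$. So $r_s^L\le r_0^L+L\eta S_s$, and $V_t=O(U_t)$. The two displays now contradict $\kappa>1$. ∎

### A.5 Proof of Corollary 4.2

**Part 1.** Here $\operatorname{sign}(a_i)=a_i$ and $\|a_i\|_2=\sqrt d$. So (4) is Euclidean steepest descent with step $\eta\sqrt d$. The proof of Theorem 3.4(a) applies in any dimension. Each $\operatorname{sign}(u_j)w_j$ differs from $w^+$ or $w^-$ by a constant.

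**Part 2.** Take $a_i=(n^2+n-1,\;n^2e_i-\mathbf 1)\in\mathbb Z^{1+n}$, which satisfies (6). Recursion (4) raises the first coordinate by $\eta$. Among the last $n$ coordinates, it raises the smallest by $\eta$ and lowers the others by $\eta$. Their spread stays bounded, so
$$\frac{w^\pm_t}{\eta t}\to\bar w=\big(1,(2/n-1)\mathbf 1\big),\qquad\langle a_i,\bar w\rangle=4n-3.$$
The all-ones vector has inner product $2n^2-1$ with every $a_i$. Moving each $\operatorname{sign}(u_j)w_j$ from $\bar w$ to this vector stays within the unit ball and within $\mathcal A$. Along the way every $q_i$ increases at a positive linear rate, so (2) fails. The ratio of the margins at the two ends is $(4n-3)/(2n^2-1)\le2/n$.

**Part 3.** Use (5) with five strategies, indexed modulo $5$, and
$$D_{k+1,k}=7,\qquad D_{k-1,k}=5,\qquad D_{k\pm2,k}=1.$$
Let $U_i=-\langle a_i,w^+\rangle/(4\eta)$, considered up to a common shift. Recursion (4) selects the largest $U_k$ and adds column $k$ of $D$ to $U$.

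Suppose $U_0,U_1,U_2$ lie within $14$ of each other, while $U_3$ and $U_4$ trail the maximum by large amounts $\alpha$ and $\alpha'$. Selecting $0$, $1$ or $2$ raises $U_1+3U_2-4U_0$ by $10$, $1$ or $1$, respectively. So after $O(1)$ steps, strategy $0$ is no longer selected. After $O(1)$ further steps, $U_1-U_2$ stays in $[-7,5]$. Strategies $1$ and $2$ are then selected in proportion $5:7$, with bounded error in the counts. Per twelve steps, $(U_0,\dots,U_4)$ gains $(32,35,35,54,12)$ on average.

This phase ends when strategy $3$ takes the lead, after $12\alpha/19+O(1)$ steps. At that time $U_1,U_2,U_3$ lie within $14$ of each other, and $U_4$ and $U_0$ trail by
$$\alpha'+\tfrac{23}{19}\alpha+O(1)\qquad\text{and}\qquad\tfrac3{19}\alpha+O(1).$$
The argument repeats with the indices shifted by one, and the phase lengths grow geometrically. Each phase thus occupies at least a fixed fraction of the elapsed time, while the pair in use keeps rotating. So $\pi_t$ does not converge, and neither does $w_t^+/(\eta t)=(1,\mathbf 1-2\pi_t)+o(1)$.

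It remains to produce the starting configuration. The circulant matrix $D$ is invertible, since its eigenvalues are $14$ and four non-real numbers. Also, $D\mathbf 1=14\cdot\mathbf 1$. So any $U$ is realized, up to a shift, by a positive combination $w$ of the vectors $\operatorname{sign}(a_k)$. Choose $U$ as above with no pairwise difference in $\frac14\mathbb Z$, and initialize the neurons at $\pm(u,w)$. For large $u$, the proof of Theorem 4.1 gives (4) from time zero, throughout a neighborhood of this initialization. ∎

### A.6 Proof of Theorem 4.3

Let
$$\epsilon=\frac{\nu(1-\rho)(\rho-\nu)}{30m},\qquad|\delta|_K=\sqrt{\delta^\top K\delta},\qquad z(w)=\frac{\sqrt{\pi/2}}{d}\,Xw .$$
Note that $|\delta|_K\le\|\delta\|_1$ for $\delta\in\mathbb R^m$.

**Step 1: properties of the data.** For small $c$ and large $d$, we have $m\le\epsilon^2d$. The following events hold with probability tending to one.

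- **(E1)** Any $m$ columns of $X$ are linearly independent, and $\|x_i\|_2^2\le2d$ for all $i$.
- **(E2)** Some column $l$ has $y_iX_{il}>0$ for all $i$.
- **(E3)** For all $\delta\neq0$, $\ \big\|z(\operatorname{sign}(X^\top\delta))-K\delta/|\delta|_K\big\|_\infty\le\epsilon$.

Event (E1) is standard. For (E2), let $T=\sqrt{2\log(4m)}$. A column qualifies if its positive center exceeds $T$, its negative center is below $-T$, and all its noise terms are at most $T$ in absolute value. This has probability at least $m^{-O(1)}$, independently across columns.

For (E3), a column $\xi$ satisfies $\mathbb E[\xi\operatorname{sign}\langle\xi,\delta\rangle]=\sqrt{2/\pi}\,K\delta/|\delta|_K$. Half-spaces have VC dimension $O(m)$, and the envelope $|\xi_i|$ has second moment one. The expected supremum of the deviation in coordinate $i$ is therefore $O(\sqrt{m/d})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Markov's inequality and a union bound over $i$ give (E3).

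By (E1), (E3) and the Cauchy–Schwarz inequality, if $w\in[-1,1]^d$ agrees with $\operatorname{sign}(X^\top\delta)$ outside at most $\epsilon^2d$ coordinates, then
$$\big\|z(w)-K\delta/|\delta|_K\big\|_\infty\le5\epsilon.\tag{8}$$
When $y_i\delta_i\ge0$ for all $i$, write $P=\sum_{y_i=1}\delta_i$, $N=\sum_{y_i=-1}|\delta_i|$ and $B=\nu P-\rho N$. Then
$$(K\delta)_i=(1-\rho)\delta_i+B+(\rho-\nu)(P+N)\,\mathbf 1\{y_i=1\}.\tag{9}$$
Below we argue for positive neurons. Exchanging the labels gives the statements for negative ones.

**Step 2: saturated weights determine the steps.** At late times, a live positive neuron moves in the direction $\operatorname{sign}(X^\top\delta(t))$, where
$$\delta_i(t)\propto e^{-q_i(\theta_t)}y_is_i(t)$$
and $s_i(t)\in\{0,1\}$ is its activation pattern. This vector is nonzero. Normalize it so that $|\delta(t)|_K=1$, which gives $P+N\ge1$. Let $z=z(\bar w_j)$. At late times, $z_i>0$ forces $s_i(t)=1$ and $z_i<0$ forces $s_i(t)=0$.

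Such a neuron exists because the margin is positive. By (E2), its coordinate $l$ increases at every late step. Hence $\|\theta_t\|_\infty/\tau_t\to1$, and $\bar\theta$ is the limit of the weighted averages of the step directions.

Call a weight *saturated* if its value in $\bar\theta$ is $\pm1$. Its step direction equals that value outside a set of times of weighted density zero. So there are arbitrarily late times at which all saturated weights agree with their step directions. Fix one such time $t$.

**Step 3: proof of (a).** Suppose a live positive neuron has at most $\epsilon^2d$ unsaturated weights. Then (8) holds with $w=\bar w_j$ and $\delta=\delta(t)$.

We claim that $B>5\epsilon$. Otherwise, by (9), each negative example with $\delta_i\ne0$ satisfies
$$0\le z_i\le-(1-\rho)|\delta_i|+10\epsilon .$$
This gives $N\le10m\epsilon/(1-\rho)\le\nu/3$. But then $B=\nu(P+N)-(\rho+\nu)N\ge\nu/3>5\epsilon$, a contradiction.

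Any example with $s_i(t)=0$ would now have $z_i\ge B-5\epsilon>0$, which is impossible. So the neuron is active on all examples. Since $B>0$ implies $P>N$, we obtain
$$\sum_iy_ie^{-q_i(\theta_t)}>0 .$$
A live negative neuron with at most $\epsilon^2d$ unsaturated weights would give the opposite inequality at the same time $t$. The two cannot coexist, which proves (a).

**Step 4: proof of (b).** Suppose (2) holds with multipliers $\lambda$. The $w_j$-block of $g$ is $\bar u_jX^\top\delta$, where $\delta_i=\lambda_iy_is_i$ and $s_i\in\partial\sigma(\langle\bar w_j,x_i\rangle)$. If $\bar u_j\ne0$ and $\delta\ne0$, then (E1) shows that this block has fewer than $m$ zeros. So $\bar w_j$ has fewer than $m\le\epsilon^2d$ unsaturated weights.

Because the margin is positive, each example strictly activates some neuron of its own sign. If both classes carried positive multipliers, there would be such a nearly saturated live neuron of each sign. This contradicts Step 3.

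**Step 5: proof of (c).** We first show that every live neuron is strictly active on its whole class. For a live positive neuron, let $\bar\delta$ be a limit point of the weighted averages of $\delta(t)$. It satisfies $y_i\bar\delta_i\ge0$, $P+N\ge1$ and $|\bar\delta|_K\le1$, and it vanishes wherever $z_i<0$. By (E3), $\|z-K\bar\delta\|_\infty\le\epsilon$.

If $N=0$, then $B>0$. If $N>0$, some negative example has $z_i\ge0$, so (9) gives $B\ge-\epsilon$. In both cases, $z_i\ge\rho-\nu-2\epsilon>0$ for every positive example.

Let $r=\sqrt{\rho+2(1-\rho)/m}$, which is the $K$-norm of the uniform distribution on a class. By Cauchy–Schwarz, the mean of $z_i$ over the neuron's class is at most $r+\epsilon$.

Now suppose (2) holds. By (b) and symmetry, we may assume that $\lambda$ is supported on the positive class, so that $r\le|\lambda|_K\le1$. The $u_j$-entry of $g$ is $\sum_i\lambda_i\sigma(\langle\bar w_j,x_i\rangle)$, and $\bar u_j=1$ whenever this entry is positive. Hence negative neurons vanish on the support of $\lambda$. Every live positive neuron has $\bar u_j=1$ and satisfies (8) with $\delta=\lambda$. It therefore has $\langle\lambda,z\rangle\ge r-5\epsilon$, and $z_i\ge\nu-5\epsilon$ on negative examples.

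The margin equals the $\lambda$-average of the $q_i$, and is at most their uniform average over the negative class. Thus
$$W_+(r-5\epsilon)\le\frac{\sqrt{\pi/2}}{d}\,\gamma(\bar\theta)\le W_-(r+\epsilon)-W_+(\nu-5\epsilon).$$
It follows that
$$\frac{W_-}{W_+}\ge1+\frac{\nu-11\epsilon}{r+\epsilon}>1+\frac\nu2,$$
which contradicts the hypothesis of (c). ∎
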